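# Spurious Valleys of ReLU Networks on Typical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-hidden-layer ReLU network can fit $n$ generic samples in $\mathbb R^d$ with $O(n/d)$ neurons, but the general guarantee against spurious valleys requires $n$ neurons. The known lower bound near $n$ uses inputs and labels built for the purpose. We show that width $n$ is asymptotically necessary even when neither is chosen adversarially. Let the inputs be Gaussian, and let the labels be any bounded Lipschitz target plus Gaussian noise of any fixed strength. If $n/d\to\infty$ and $\log n=o(d)$, then with probability tending to one the square loss has a spurious valley at every width up to $(1-o(1))n$. The floor of each valley is within $1/n$ of the loss of the zero network. The proof finds, in the given data, nearly $n$ small cones that each confine one neuron. A fixed-point argument then selects cones in which almost all neurons remain necessary together.

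## 1 Introduction

A network that can fit a data set need not be able to descend to the fit. For $n$ inputs in general position in $\mathbb R^d$, one hidden layer of $4\lceil n/d\rceil$ ReLU neurons interpolates arbitrary labels [1, 2]. With $n$ neurons, every parameter is also joined to a global minimizer by a path of nonincreasing loss [3]. This paper asks which of these two widths governs the disappearance of spurious valleys on randomly drawn data.

Sharifnassab, Salehkaleybar and Golestani [4] constructed training sets on which descent paths fail to exist at widths up to $n-2d+2$. They design both the inputs and the labels, which leaves the typical case open. Several results on typical data point to the smaller width. Bad differentiable local minima become rare once the number of parameters is about $n$ [5, 6], and the tangent kernel becomes invertible at that scale up to logarithmic factors [7].

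We prove that the larger width is the correct one. For every $\varepsilon>0$ there is a constant $C_*$ with the following property. If $C_*d\le n\le e^{d/C_*}$, then a noisy regression sample with Gaussian inputs has, with probability at least $1-\varepsilon$, a spurious valley at every width $m\le(1-\varepsilon)n$ (Theorem 5.2). The statement covers pure noise labels, a prescribed label vector with added noise, and labels generated by a target function. Removing all valleys therefore takes about $nd$ parameters, although $O(n)$ suffice to interpolate.

The main difficulty is that the labels cannot be chosen. We use instead the freedom to choose among exponentially many halfspaces that each contain $O(d)$ inputs. Near some of them, the noise happens to form a pattern that confines a neuron. Among these we find *pockets*: confined neurons that are almost exactly uncorrelated with the labels and have one dominant sample, their *anchor*. No pocket is active on the anchor of another. This property lets us tune the pockets independently and forces a linear number of neurons to stay in use.

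Several ingredients have precedents. The correlation of a single neuron with the residual is the central object in convex formulations of ReLU training [8]. Amplifying a second-moment bound by concentration is due to Frieze [9]. Our stability estimate for a maximizer is in the spirit of the isolation lemma [10], and empty halfspaces are obtained from Gordon's inequality [11]. Our contribution is the construction of pockets for given labels and their assembly into a valley.

Section 2 fixes the model. Section 3 proves three Gaussian selection lemmas, and Section 4 uses them to construct a pocket. Section 5 assembles the pockets and proves the main theorem.

## 2 Mathematical preliminaries

The inputs $x_1,\dots,x_n$ are independent $N(0,I_d)$ vectors. The labels are
$$y_i=f_i^*(x_i)+g_i,\tag{2.1}$$
where the $g_i$ are independent standard Gaussians, independent of the inputs. Each $f_i^*$ is a deterministic $n$-Lipschitz function with $|f_i^*|\le B$. Other noise levels reduce to this one by rescaling the labels. The loss at width $m$ is
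$$\mathcal L_m(\theta)=\frac12\sum_{i=1}^n\Big(\sum_{k=1}^m a_k(v_k\cdot x_i+b_k)_+-y_i\Big)^2,\qquad \theta=(a_k,v_k,b_k)_{k\le m}.$$
All parameters are unconstrained. For an affine function $\ell$, write $[\ell]=(\ell(x_i)_+)_{i\le n}$.

**Definition 2.1 (Valley).** A parameter $\theta_*$ is the *floor of a valley* if there is $\mu>0$ such that every continuous path from $\theta_*$ to a point of smaller loss passes through a point of loss at least $\mathcal L_m(\theta_*)+\mu$. The valley is *spurious* if $\mathcal L_m(\theta_*)>\inf\mathcal L_m$.

In the spurious case, the path component of $\theta_*$ in $\{\mathcal L_m\le\mathcal L_m(\theta_*)+\mu/2\}$ has nonempty interior and contains no global minimizer. It is therefore also a spurious valley in the sense of [3].

**Probabilistic conventions.** The letter $G$ denotes a standard Gaussian, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. Norms are Euclidean. Three standard facts are used repeatedly.

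- **(T1)** A $1$-Lipschitz function $\Psi$ of a standard Gaussian vector has variance at most one and satisfies $\Pr(\pm(\Psi-\mathbb E\Psi)\ge u)\le e^{-u^2/2}$. Hence $\Pr(\Psi\le a)\ge e^{-b^2}$ implies $\Pr(\Psi>a+3b)\le e^{-b^2}$.
- **(T2)** If $N$ events satisfy $\Pr(A_k)\ge p$ and $\Pr(A_k\cap A_l)\le R\Pr(A_k)\Pr(A_l)$ for $k\ne l$, then their union has probability at least $(R+1/(Np))^{-1}$. This is the second-moment bound for $\sum_k1_{A_k}/\Pr(A_k)$.
- **(T3)** If each of several trials fails with probability at most $p$, then at least half succeed with probability at least $1-2p$. Independence is not required.

We also use symmetrization, contraction, Vapnik–Chervonenkis uniform convergence and the Sudakov–Fernique inequality in their standard forms [12].

## 3 Selection among Gaussian candidates

### 3.1 Bringing one of many functions near zero

Let $\zeta$ be a standard Gaussian vector. Call a family $L_1,\dots,L_N$ *$\alpha$-linear* if
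$$L_k(\zeta)=u_k\cdot\zeta+R_k(\zeta),$$
where the $u_k$ are unit vectors, $|u_k\cdot u_l|\le\alpha$ for $k\ne l$, and $R_k$ is $\alpha$-Lipschitz and invariant under translation along $u_k$. Put $m_k=\mathbb EL_k=\mathbb ER_k$.

**Lemma 3.1 (Coarse step).** There are absolute constants $\bar\alpha,\bar U>0$ with the following property. Let $U\ge\bar U$, and consider an $\bar\alpha$-linear family of size $N=\lceil e^{U^2}\rceil$ with all $|m_k|\le U$. With probability at least $1-2e^{-U^2/900}$, some $k$ has $|L_k|\le U/4$.

*Proof.* The event $A_k=\{|u_k\cdot\zeta+m_k|\le1\}$ has probability at least $2\varphi(U+1)\ge e^{-U^2}$. On $[-U-1,U+1]^2$, the joint density of $(u_k\cdot\zeta,u_l\cdot\zeta)$ is at most $2e^{2\bar\alpha(U+1)^2}$ times the product of its marginals. By (T2), $\Pr(\bigcup A_k)\ge e^{-U^2/900}$. By (T1),
$$\min_k|u_k\cdot\zeta+m_k|\le1+U/10\le U/8$$
except with probability $e^{-U^2/900}$. Finally, some $|R_k-m_k|$ exceeds $U/8$ with probability at most $2Ne^{-U^2/(128\bar\alpha^2)}\le e^{-U^2/900}$. ∎

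**Lemma 3.2 (Fine step).** For all $U,\varepsilon>0$ there is $\alpha>0$ with the following property. Let $0<\eta\le\alpha$, and consider an $\alpha$-linear family of size $N\ge1/(\alpha\eta)$ with all $|m_k|\le U$. Let $E_k$ be events invariant under translation along $u_k$, with $\Pr(E_k)\ge1-\alpha$. With probability at least $1-\varepsilon$, some $k$ satisfies both $|L_k|\le\eta$ and $E_k$.

*Proof.* In this proof $o(1)$ refers to $\alpha\to0$ with $U$ fixed. Put
$$A_k=\{|L_k|\le\eta,\ |R_k-m_k|\le\sqrt\alpha\}\cap E_k.$$
Chebyshev's inequality gives $\Pr(|R_k-m_k|>\sqrt\alpha)\le\alpha$. Since $u_k\cdot\zeta$ is independent of $(R_k,1_{E_k})$,
$$\Pr(A_k)=(1+o(1))\,2\eta\varphi(m_k).$$

For $k\ne l$, condition on the component of $\zeta$ orthogonal to $u_k,u_l$, and use coordinates $(a,b)=(u_k\cdot\zeta,u_l\cdot\zeta)$. The map $(a,b)\mapsto(L_k,L_l)$ is the identity plus a $2\alpha$-Lipschitz map. The preimage of $[-\eta,\eta]^2$ therefore has area at most $4\eta^2(1-2\alpha)^{-2}$. On $A_k\cap A_l$ we have $(a,b)=-(m_k,m_l)+o(1)$, where the density is $(1+o(1))\varphi(m_k)\varphi(m_l)$. Thus (T2) applies with $R=1+o(1)$ and $Np\ge\varphi(U)/\alpha$. ∎

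The first lemma tolerates large means but gains only a constant factor. The second reaches an arbitrarily small window once the means are bounded.

### 3.2 Empty halfspaces

**Lemma 3.3 (One empty halfspace among many).** Fix $\rho\in(0,1)$, and let $T$ be sufficiently large in terms of $\rho$. Let $V$ be a finite set of unit vectors with pairwise inner products at most $1-\rho$. Draw at most $n$ independent standard Gaussian points $x_i$. For every $\Lambda>0$, the probability that each $v\in V$ has $v\cdot x_i\ge T$ for some $i$ is at most
$$3n\bar\Phi(T)/\Lambda+\exp(-|V|e^{-\Lambda}).$$

*Proof.* Gordon's inequality [11] concerns centered Gaussian arrays $(X_{vi})$ with fixed variances. It states that $\Pr(\bigcap_v\bigcup_i\{X_{vi}\ge T\})$ does not decrease when covariances within a row decrease and covariances between different rows increase. We may therefore replace $v\cdot x_i$ by $\sqrt{1-\rho}\,G_i+\sqrt\rho\,G_{vi}$, with all these Gaussians independent.

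Given the $G_i$, the rows are independent. Each stays below $T$ with probability $e^{-H}$, where
$$H=-\sum_i\log\Phi(w_i),\qquad w_i=\frac{T-\sqrt{1-\rho}\,G_i}{\sqrt\rho}.$$
If $w_i\ge0$, then $-\log\Phi(w_i)\le2\bar\Phi(w_i)$, and $\mathbb E\bar\Phi(w_i)=\bar\Phi(T)$. If $w_i<0$, then $G_i>T/\sqrt{1-\rho}$ and $-\log\Phi(w_i)=O(1+G_i^2/\rho)$. The second case contributes $o(\bar\Phi(T))$ to the expectation as $T\to\infty$. Hence $\mathbb EH\le3n\bar\Phi(T)$. Apply Markov's inequality to $\{H>\Lambda\}$. ∎

## 4 Confinement of a single neuron

### 4.1 Parameters and a confining label profile

Choose constants $\varepsilon,\kappa,r,\rho$ in this order, each sufficiently small in terms of $B$ and its predecessors. Then choose $C_*$ sufficiently large, and assume
$$C_*d\le n\le e^{d/C_*}.\tag{4.1}$$
From now on, $C$ denotes constants depending only on $B$, and $o(1)$ refers to $C_*\to\infty$. In that limit (4.1) forces $d\to\infty$.

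Split the samples into a *scaffold* $S=\{1,\dots,\lceil\varepsilon n\rceil\}$ and the remaining set $J$ of *anchors*. Define $\gamma,s,t$ by
$$\gamma=n^{-100},\qquad s=r^{-40}d,\qquad |S|\,\varphi(t)/t=s.$$
Then $t\to\infty$, $s\le n$, and $t\le\sqrt{2\log n}=o(\sqrt d)$.

For a unit vector $e$ and $z=(\beta,\delta)\in\mathbb R\times e^\perp$ with $\|z\|\le r$, put
$$\ell_{e,z}(x)=t(e\cdot x-t)+\beta+\delta\cdot x,\qquad \psi_e(z)=(\ell_{e,z}(x_i)_+)_{i\in S}.$$
The *heights* are $h_i=\ell_{e,0}(x_i)$, and $I_e=\{i\in S:h_i\ge-1\}$. Sums over $i\notin I_e$ range over $S\setminus I_e$. The heights are independent of the projections $x_i^\perp$ onto $e^\perp$. Their density, multiplied by $|S|$, is $s\pi(h)$, where
$$\pi(h)=e^{-h-h^2/(2t^2)}\le e^{-h}.$$

The label profile we look for is
$$Y(h)=-\frac{\cos(2\pi h)}{\pi(h)}1_{|h|\le1},\qquad |Y|\le5.$$
Here $\pi$ without an argument is the usual constant. Direct integration gives
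$$\int Y(h)(h+a)_+\,\pi(h)\,dh=-Q(a),\qquad Q(a)=\frac{\sin^2(\pi a)}{2\pi^2}1_{|a|\le1}.$$
Consequently,
$$\mathbb E\sum_{i\in S}Y(h_i)\psi_{e,i}(z)=-sq(z),\qquad q(z)=\mathbb EQ(\beta+\|\delta\|G).$$
Since $Q(a)\ge a^2/5$ for $|a|\le1/2$ and $r$ is small,
$$q(0)=0,\qquad q(z)\ge\|z\|^2/10.\tag{4.2}$$
For labels following this profile, the expected correlation with the neuron has a strict local maximum of value zero.

### 4.2 Regular directions

Call $e$ *regular* if the following hold for all $\|z\|,\|z'\|\le r$ and all $a>0$.

- **(R1)** $\sum_{i\in I_e}(2+h_i)^4\le Cs$ and $\|\psi_e(0)\|^2\ge s/10$.
- **(R2)** $\|\psi_e(z)-\psi_e(0)\|\le Cr\sqrt s$.
- **(R3)** $\big|\sum_{i\in S}Y(h_i)\psi_{e,i}(z)+sq(z)\big|\le r^4s$.
- **(R4)** $\sum_{i\notin I_e}\big(\psi_{e,i}(z)^2+|h_i|\psi_{e,i}(z)\big)\le r^{20}s$ and $\sum_{i\notin I_e}\mathbb E_G(B+|G|-|h_i|)_+^2\le s/r$.
- **(R5)** $\|z-z'\|\le2\|\psi_e(z)-a\psi_e(z')\|$.

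**Lemma 4.1 (Regularity and small overlap).** A fixed direction is regular with probability at least $1-Cr$. If $e\cdot e'\le1-\rho$, then $|I_e\cap I_{e'}|\le r^{20}s$ with probability at least $1-e^{-6s/r}$.

*Proof.* The sum in (R1) has mean and variance $O(s)$. The set $I'=\{i\in S:1\le h_i\le2\}$ has expected size at least $s/5$. Chebyshev's inequality gives $|I'|\ge s/10$ and (R1) with probability $1-o(1)$.

For (R4), put
$$Z=\sup_{\|\delta\|\le r}\big\|\big((\delta\cdot x_i-|h_i|/4)_+\big)_{i\notin I_e}\big\|.$$
By convexity, $Z$ is the supremum of $\sum_{i\notin I_e}c_i(\delta\cdot x_i-|h_i|/4)$ over $\|\delta\|=r$ and $c\ge0$, $\|c\|\le1$. Condition on the heights and compare $\sum c_i\,\delta\cdot x_i$ with $r\,c\cdot\zeta+\delta\cdot\zeta'$, where $\zeta,\zeta'$ are independent standard Gaussian vectors. The Sudakov–Fernique inequality, followed by averaging over the heights, gives
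$$\mathbb EZ\le r\sqrt d+\Big(s\int_1^\infty e^u\,\mathbb E(rG-u/4)_+^2\,du\Big)^{1/2}\le2r^{20}\sqrt s.$$
For $u>0$ we have $u(w-u)_+\le\frac12(w-u/2)_+^2$. Also $\beta\le|h_i|/4$ outside $I_e$. The first sum in (R4) is therefore at most $\frac32Z^2$. The second has expectation at most $Cs$. Markov's inequality gives (R4).

The matrix with rows $(1,x_i^\perp)$, $i\in I_e$, has operator norm at most $C\sqrt s$ with probability $1-o(1)$. Together with (R4), this gives (R2).

By symmetrization and contraction, the expected supremum over $z$ of the deviation in (R3) is at most $C\sqrt{sd}=Cr^{20}s$. Markov's inequality gives (R3).

For (R5), condition on the set $I'$. Its samples are independent, and their heights have a bounded density on $[1,2]$. There is thus an absolute $c_0>0$ such that every unit vector $w\in\mathbb R^2\times e^\perp$ satisfies
$$\Pr\big(|w\cdot(h_i,1,x_i^\perp)|\ge c_0\big)\ge\tfrac12.$$
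These events form a class of VC dimension $O(d)$. With probability $1-o(1)$, each of them occurs for at least $s/40$ indices of $I'$. By (R2), at most $Cr^2s$ indices of $I'$ have $\ell_{e,z}(x_i)\le0$ or $\ell_{e,z'}(x_i)\le0$. On the other indices,
$$\psi_{e,i}(z)-a\psi_{e,i}(z')=(1-a,\,z-az')\cdot(h_i,1,x_i^\perp).$$
Hence $\|\psi_e(z)-a\psi_e(z')\|\ge c_0\sqrt{s/50}\,\|(1-a,z-az')\|$. Since $\|z-z'\|\le\|z-az'\|+|1-a|$, this gives (R5).

Finally, $i\in I_e\cap I_{e'}$ implies $(e+e')\cdot x_i\ge2(t-1/t)$, which has probability at most $\exp(-(t-1/t)^2/(2-\rho))$. Since $|S|=\sqrt{2\pi}\,st\,e^{t^2/2}$, the overlap is binomial with mean $o(s)$. It exceeds $r^{20}s$ with probability at most $(o(1))^{r^{20}s}\le e^{-6s/r}$. ∎

### 4.3 Existence of pockets

For $j\in J$ and a direction $e$, put
$$F(z)=y_S\cdot\psi_e(z)+y_j\ell_{e,z}(x_j).$$

**Definition 4.2 (Pocket).** A *pocket for $j$* is a pair $(e,z_*)$ with $\|z_*\|\le r/2$ such that the following hold for all $\|z\|\le r$.

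- **(P1)** $F(z)\le\gamma^4$ and $F(z_*)\ge-\gamma^4$.
- **(P2)** $F(z)<-\gamma^2$ whenever $\|z-z_*\|\ge\gamma^{0.9}$.
- **(P3)** $\ell_{e,z}(x_j)\ge2+\|\psi_e(z)\|/\varepsilon$.
- **(P4)** $\ell_{e,z_*}(x_i)\le-1$ for every $i\in J\setminus\{j\}$.

Call $j$ *usable* if $\varepsilon\le|y_j|\le1/\varepsilon$ and $\sqrt d/2\le\|x_j\|\le2\sqrt d$. This has probability at least $1-C\varepsilon$.

**Proposition 4.3 (A pocket near a prescribed direction).** Condition on a usable $(x_j,y_j)$, and fix a unit vector $e_0$ with $e_0\cdot x_j=\kappa\|x_j\|$. With probability at least $1-C\varepsilon$, there is a pocket for $j$ with $\|e-e_0\|\le\kappa/16$.

*Proof.* Put $N=\lceil e^{s/r}\rceil$. Since $\rho$ is small, a volume argument gives $8N^3$ directions within $\kappa/16$ of $e_0$ whose pairwise inner products are at most $1-2\rho$. Each satisfies
$$\kappa t\sqrt d/4\le\ell_{e,z}(x_j)\le3t\sqrt d.\tag{4.3}$$
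A regular direction has $\|\psi_e(z)\|\le Cr^{-20}\sqrt d$, so it satisfies (P3) because $t\to\infty$.

Divide the directions into $2N$ blocks of size $4N^2$. Steps 1–4 show that a given block yields a pair satisfying (P1)–(P3) with probability at least $1-C\varepsilon$. These steps use no anchor other than $j$.

*Step 1: the level of a direction.* By Lemma 4.1 and (T3), with probability at least $1-Cr$ the block contains $2N^2$ regular directions with pairwise overlaps at most $r^{20}s$. Fix the scaffold inputs and these directions. Put
$$u_e=\frac{\psi_e(0)}{\|\psi_e(0)\|},\qquad \nu(z)=u_e\cdot\psi_e(z),\qquad L_e(y_S)=\max_{\|z\|\le r}\frac{F(z)}{\nu(z)}.$$
By (R1) and (R2), $\sqrt s/4\le\nu(z)\le C\sqrt s$. Moreover, $\psi_e(z)/\nu(z)-u_e$ is orthogonal to $u_e$ and has norm at most $Cr$. Hölder's inequality on the overlap, with (R1), gives $0\le u_e\cdot u_{e'}\le Cr^{10}$. The functions $L_e$ thus form a $Cr$-linear family. This property survives translation, Gaussian smoothing, and the rescaling $L\mapsto L(\sigma\,\cdot)/\sigma$.

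Define
$$D_e(y_S)=\big\|(y_i-Y(h_i))_{i\in I_e}\big\|,\qquad W_e(y_S)=\big\|((|y_i|-|h_i|)_+)_{i\notin I_e}\big\|,$$
and $\Delta_e=D_e+r^5W_e$. We estimate $F$ in three parts. On $I_e$, use (R3) and Cauchy–Schwarz. Outside $I_e$, use $|y_i|\le|h_i|+(|y_i|-|h_i|)_+$ and (R4). By (4.3), the anchor term has absolute value at most $3t\sqrt d/\varepsilon\le d$. For every value of $y_S$ we obtain
$$|F(z)+sq(z)|\le C\sqrt s\,(\Delta_e+r^3\sqrt s),\qquad |L_e|\le C(\Delta_e+r^3\sqrt s).\tag{4.4}$$
The second bound follows from the first and (4.2).

*Step 2: finding the profile.* Reveal the label noise in stages. Put $\sigma_l=r^32^{-l}$ and $\sigma_l'=\frac{\sqrt3}2\sigma_l$. Let $y^0$ have independent coordinates $N(f_i^*(x_i),1-r^6)$, and let $y^{l+1}=y^l+\sigma'_l\zeta_l$ with independent standard Gaussian $\zeta_l$. We may take $y_S=\lim y^l$. Given the stages up to $l$, its law is $N(y^l,\sigma_l^2I)$.

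Split the $2N^2$ directions into $2N$ groups of size $N$. Consider the event that $|y_i^0-Y(h_i)|\le r^3$ for all $i\in I_e$. Each coordinate condition has probability at least $r^4$. The event thus has probability at least $r^{Cs}\ge1/N$, and (T2) applies with $R=r^{-4r^{20}s}$. In a given group, some such event occurs with probability at least $e^{-r^8s}$.

By (T1), the minimum of $D_e(y^0)$ over the group is at most $Cr^3\sqrt s$ with probability $1-o(1)$. By (T3), with probability $1-o(1)$ we can retain $N$ directions satisfying this bound.

The function $\mathbb E[W_e(y_S)\mid y^0]$ is $1$-Lipschitz in $y^0$. By (R4), its mean is at most $\sqrt{s/r}$. By (T1) and a union bound, with probability $1-o(1)$ it is at most $4\sqrt{s/r}$ for all $2N^2$ directions. The retained directions then satisfy
$$\mathbb E[\Delta_e\mid y^0]\le Cr^3\sqrt s,\qquad \big|\mathbb E[L_e\mid y^0]\big|\le Cr^3\sqrt s.\tag{4.5}$$

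Given $y^0$, the function $\Delta_e$ is $2r^3$-Lipschitz in the remaining standardized noise. Another union bound gives $\Delta_e\le Cr^{5/2}\sqrt s$ for all retained directions, with probability $1-o(1)$. On this event, (4.2) and (4.4) imply
$$F(z)<-1\qquad\text{for }r/2\le\|z\|\le r.\tag{4.6}$$
We do not condition on this event. Its failure probability is added at the end.

*Step 3: reducing the level.* By (4.5), there is $U_0=C\sqrt s$ such that, with $U_l=2^{-l}U_0$, the bound
$$\big|\mathbb E[L_e\mid y^l]\big|\le U_l\sigma'_l\tag{4.7}$$
holds at $l=0$ for every retained direction.

Suppose it holds at stage $l$. Divide the current directions into groups of size $\lceil e^{U_l^2}\rceil$, and apply Lemma 3.1 to the functions $\zeta_l\mapsto\mathbb E[L_e\mid y^{l+1}]/\sigma'_l$. Except with probability $4e^{-U_l^2/900}$, at least half of the groups contain a direction satisfying (4.7) at stage $l+1$. Keep one from each such group. At least a fraction $e^{-2U_l^2}$ of the directions remains.

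Stop at the first $l$ with $U_l\le U_*$. Here $U_*=U_*(\varepsilon)\ge\bar U$ is large enough that the failure probabilities sum to at most $\varepsilon$. At that stage at least $Ne^{-Cs}\ge\gamma^{-6}$ directions remain, and $\sigma_l\ge1/n$.

*Step 4: a small level with a stable maximizer.* Condition on the stages up to $l$. Let $E_e$ be the event that the set
$$\big\{\psi_e(z)/\nu(z):F(z)/\nu(z)\ge L_e-2\gamma^2\big\}$$
has diameter at most $n^3\gamma$. Translating $y_S$ along $u_e$ adds the same constant to every $F(z)/\nu(z)$, so $E_e$ is invariant under this translation.

Let $w_i$ be the width of the set in coordinate $i$, and let $\mathbf 1_i$ be the corresponding basis vector. Testing the two extreme points gives
$$L_e(y_S+\gamma\mathbf 1_i)+L_e(y_S-\gamma\mathbf 1_i)-2L_e(y_S)\ge\gamma w_i-4\gamma^2.$$
Since $L_e$ is $2$-Lipschitz, its Gaussian smoothing at scale $\sigma_l$ has second derivatives at most $2/\sigma_l\le2n$. The left side thus has expectation at most $2n\gamma^2$. It follows that $\mathbb E\sum_iw_i\le3n^2\gamma$ and $\Pr(E_e)\ge1-3/n$.

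Apply Lemma 3.2 to the functions $L_e/\sigma_l$, with $U=U_*$ and $\eta=\gamma^5$. With probability at least $1-\varepsilon$, some direction satisfies $|L_e|\le\gamma^5$ and $E_e$. Let $z_*$ maximize $F/\nu$ for this direction. Then (P1) holds, and (4.6) gives $\|z_*\|<r/2$. If $F(z)\ge-\gamma^2$, then $E_e$ and (R5) give
$$\|z-z_*\|\le2\nu(z)n^3\gamma<\gamma^{0.9}.$$
This proves (P2).

*Step 5: excluding the other anchors.* By (T3), with probability at least $1-C\varepsilon$ at least $N$ blocks succeed. Their selected affine functions are independent of the other anchors. Each unit normal $v$ is within $r/t$ of its direction $e$, so the normals have pairwise inner products at most $1-\rho$.

Put $T=t-3/t$. Then $v\cdot x<T$ implies $\ell_{e,z_*}(x)\le-1$, and $n\bar\Phi(T)\le Cs/\varepsilon$. Lemma 3.3 with $\Lambda=s/(2r)$ gives a candidate satisfying (P4), except with probability $Cr/\varepsilon+o(1)\le\varepsilon$. ∎

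A pocket confines one neuron. It does not yet prevent the other neurons from making that neuron redundant, because all pockets share the scaffold. The next section controls this interaction.

## 5 Joint confinement of many neurons

### 5.1 A deterministic criterion

Let $A\subseteq\{1,\dots,n\}$. For each $j\in A$, let $K_j$ be a closed cone of affine functions. Assume that every nonzero $\ell\in K_j$ satisfies
$$\ell(x_j)>0,\qquad \ell(x_i)\le0\quad(i\in A\setminus\{j\}).\tag{5.1}$$
Put $\Omega_j=\{[\ell]:\ell\in K_j,\ \ell(x_j)=1\}$.

**Proposition 5.1 (From cones to valleys).** Suppose there are $\chi_j\in\Omega_j$, $p\in\mathbb R^n$, $\tau>0$ and $\omega\in(0,1)$ such that:

- **(a)** $y\cdot[\ell]<0$ for every nonzero $\ell\in\partial K_j$.
- **(b)** $(y-p)\cdot\chi\le\omega\tau$ for all $\chi\in\Omega_j$, and $(y-p)\cdot\chi_j\ge-\omega\tau$.
- **(c)** $(\operatorname{diam}\Omega_j)^2\le\omega/(2n)$.
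- **(d)** $\|p\|\le2n\tau$, and $\hat p=\tau\sum_{j\in A}\chi_j$ satisfies $\|\hat p-p\|^2\le\omega\tau^2n$.

Then, for every $1\le m\le|A|-9\omega n$, the loss $\mathcal L_m$ has a valley whose floor has loss at least $\frac12\|y\|^2-5n^2\tau^2$.

*Proof.* Let $\lambda_m$ be the minimum of $\frac12\|f-y\|^2$ over $f=\sum_{j\in A}[\ell_j]$, where $\ell_j\in K_j$ and at most $m$ of the $\ell_j$ are nonzero. By (5.1), $f_j=\ell_j(x_j)$ for $j\in A$. By compactness, this value is at least a fixed positive multiple of $\|\ell_j\|$. The objective is therefore coercive and the minimum is attained.

At a minimizer, rescaling $\ell_j$ shows that
$$(y-f)\cdot[\ell_j]=0.\tag{5.2}$$
Thus $y\cdot[\ell_j]=f\cdot[\ell_j]\ge0$, and (a) places each nonzero $\ell_j$ in the interior of $K_j$. Summing (5.2) and using (b) gives
$$\|f\|^2=y\cdot f\le\|p\|\|f\|+\omega\tau\sum_{j\in A}f_j\le3n\tau\|f\|.$$
Hence $\|f\|\le3n\tau$ and $\lambda_m=\frac12\|y\|^2-\frac12\|f\|^2\ge\frac12\|y\|^2-5n^2\tau^2$.

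We claim that $\lambda_m<\lambda_{m-1}$ in the stated range. Otherwise some minimizer for $\lambda_m$ uses at most $m-1$ cones. For an unused $j$, adding a small multiple of $\chi_j$ cannot help, so $(y-f)\cdot\chi_j\le0$. For a used $j$, write $[\ell_j]=f_j\chi$. Replacing $\chi$ by $\chi_j$ cannot help either. By (5.2) and (c),
$$(y-f)\cdot\chi_j=(y-f)\cdot(\chi_j-\chi)\le\tfrac12f_j\|\chi_j-\chi\|^2\le\omega\tau.$$

Put $D=\|\hat p-f\|$ and $c=\tau\sqrt{\omega n}$. The preceding bounds and (5.2) give
$$(y-f)\cdot(\hat p-f)\le c^2.$$
Since $\hat p_j=\tau$ on $A$, we have $\sum_{j\in A}f_j\le\tau n+\sqrt nD$. Then (b) gives
$$(y-p)\cdot(\hat p-f)\ge-2c^2-cD.$$
Subtracting and using (d), we obtain $D^2\le3c^2+2cD$, so $D\le3c$. Each unused anchor contributes $\tau^2$ to $D^2$. Therefore $|A|-(m-1)\le9\omega n$, a contradiction.

Now take a minimizer for $\lambda_m$. It uses exactly $m$ cones and lies in the interior of their product $\mathcal K$. No point of $\partial\mathcal K$ is a minimizer, since such a point has either a zero component or a nonzero boundary component. By coercivity, the objective is at least $\lambda_m+\mu$ on $\partial\mathcal K$ for some $\mu>0$.

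Realize the minimizer by a parameter $\theta_*$ with all $a_k=1$. Along any continuous path from $\theta_*$, follow the affine functions $x\mapsto a_k(v_k\cdot x+b_k)$. Until this tuple first meets $\partial\mathcal K$, every $a_k$ stays positive. The loss then equals the objective above and is at least $\lambda_m$. At the first meeting it is at least $\lambda_m+\mu$. Thus $\theta_*$ is the floor of a valley. ∎

Conditions (b) and (d) depend on each other. The cones must be tuned to the residual $y-p$, while $p$ must approximate the sum of the selected cones' outputs. We meet both conditions by holding back a small part of the randomness of each anchor.

### 5.2 The width threshold

**Theorem 5.2 (Spurious valleys on typical data).** For every $B\ge0$ and $\varepsilon_0\in(0,1)$ there is $C_*$ with the following property. Suppose $C_*d\le n\le e^{d/C_*}$ and the data follow (2.1). With probability at least $1-\varepsilon_0$, simultaneously for all $1\le m\le(1-\varepsilon_0)n$, the loss $\mathcal L_m$ has a spurious valley whose floor has loss at least $\frac12\|y\|^2-1/n$.

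*Proof.* Put
$$\sigma=\gamma^3,\qquad\tau=\gamma^{3.3},\qquad\eta=\gamma^{3.6}.$$

*Step 1: holding back randomness.* For $j\in J$ write $x_j=\sqrt{1-\sigma^2}\,x_j'+\sigma\xi_j$, with independent standard Gaussian $x_j',\xi_j$. Put $x_i'=x_i$ on $S$. Generate the labels as $y_i=f_i^*(x_i')+g_i$.

Given all inputs, this changes the mean of the Gaussian label vector by a vector of expected norm at most $2n\sigma\sqrt{nd}=o(1)$. The law of $(x_i,y_i)_{i\le n}$ therefore changes by $o(1)$ in total variation, and we may work in this model. The primed data $(x_i',y_i)$ follow (2.1) exactly and are independent of the $\xi_j$.

*Step 2: many pockets for most anchors.* For each $j$ that is usable in the primed data, choose $2\gamma^{-2}$ unit vectors $w_k\perp x_j'$ with $|w_k\cdot w_l|\le\kappa$ for $k\ne l$. They exist because $\log n=o(d)$. Apply Proposition 4.3 to the primed data at each direction
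$$\kappa\,x_j'/\|x_j'\|+\sqrt{1-\kappa^2}\,w_k.$$
Call $j$ *good* if it is usable and at least $\gamma^{-2}$ of these applications succeed. By (T3), each anchor is good with probability at least $1-C\varepsilon$. With probability at least $1-C\sqrt\varepsilon$, all but $\sqrt\varepsilon n$ anchors are good and every $\|x_i'\|\le2\sqrt d$. Fix such primed data.

For pocket $k$ of a good anchor $j$, let $\ell_{jk}=\ell_{e,z_*}$ and let $v_{jk}$ be its weight vector. Let $\phi_{jk}=(\ell_{jk}(x_i')_+)_{i\le n}$ and $\chi_{jk}=\phi_{jk}/\ell_{jk}(x_j')$. By (P3), (P4) and (4.3),
$$\|\chi_{jk}-\mathbf 1_j\|\le\varepsilon,\qquad\|\phi_{jk}\|\le n.\tag{5.3}$$
Also $t\le\|v_{jk}\|\le t+1$. For fixed $j$, the normalized weight vectors have pairwise inner products at most $3\kappa$ in absolute value.

*Step 3: a self-consistent selection.* For $\|p\|\le2n\tau$, let anchor $j$ select the first $k$ such that
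$$\big|\sigma y_j\,v_{jk}\cdot\xi_j-p\cdot\phi_{jk}\big|\le\eta.\tag{5.4}$$
After division by $\sigma|y_j|\|v_{jk}\|$, these expressions form a $3\kappa$-linear family in $\xi_j$. Their means have absolute value at most one, and each window has half-width at least $\gamma$. By Lemma 3.2, a selection exists with probability at least $1-\varepsilon$.

Let $X_j(p)$ be the selected $\chi_{jk}$, or zero if there is none. By (5.3), $\|X_j(p)\|\le2$ and $\mathbb E\|X_j(p)-\mathbf 1_j\|^2\le2\varepsilon$. The map
$$p\longmapsto\tau\sum_{j\text{ good}}\mathbb EX_j(p)$$
sends the ball of radius $2n\tau$ into itself. It is continuous by dominated convergence, because equality in (5.4) has probability zero for each $p$. Brouwer's theorem gives a fixed point $p$.

This point does not depend on the $\xi_j$. The vectors $X_j(p)$ are therefore independent, and
$$\mathbb E\Big\|\tau\sum_jX_j(p)-p\Big\|^2\le2\varepsilon\tau^2n.$$
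Let $A$ be the set of anchors that make a selection. By Markov's inequality, with probability at least $1-C\sqrt\varepsilon$,
$$|A|\ge(1-C\sqrt\varepsilon)n,\qquad\Big\|\tau\sum_{j\in A}X_j(p)-p\Big\|^2\le\sqrt\varepsilon\,\tau^2n.\tag{5.5}$$
We may also assume that every $\|\xi_j\|\le2\sqrt d$.

*Step 4: verification of the criterion.* For $j\in A$, with selected pocket $(e,z_*)$ of index $k$, put
$$K_j=\{a\,\ell_{e,z}:a\ge0,\ \|z-z_*\|\le\gamma^{0.9}\}.$$
This is a closed cone with nonempty interior. Its nonzero boundary points are those with $\|z-z_*\|=\gamma^{0.9}$.

Let $\ell=\ell_{e,z}\in K_j$. For every $i$, we have $|\ell(x_i)-\ell_{jk}(x_i')|\le n\gamma^{0.9}$. Hence (P3) and (P4) give (5.1), with $\ell(x_j)\ge1$. Moreover, every element of $\Omega_j$ is within $n^3\gamma^{0.9}$ of $X_j(p)$. Take $\omega=2\sqrt\varepsilon$ and $\chi_j=[\ell_{jk}]/\ell_{jk}(x_j)$. Then (c) holds, and (5.5) gives (d).

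Let $v$ be the weight vector of $\ell$, and let $F$ refer to the primed data. No other anchor is active for $\ell$, so
$$(y-p)\cdot[\ell]=F(z)+y_j\,v\cdot(x_j-x_j')-p\cdot[\ell].$$
The middle term differs from $\sigma y_jv_{jk}\cdot\xi_j$ by at most $n^2\gamma^{3.9}$. The quantity $p\cdot[\ell]$ differs from $p\cdot\phi_{jk}$ by at most $2n^3\tau\gamma^{0.9}$. By (5.4),
$$\big|(y-p)\cdot[\ell]-F(z)\big|\le2\eta.$$
Since $\gamma^4+2\eta\le\omega\tau$, property (P1) gives (b). On the boundary of the pocket, (P2) gives
$$y\cdot[\ell]\le-\gamma^2+2\eta+4n^2\tau<0,$$
which is (a).

Proposition 5.1 now gives a valley at every width $1\le m\le(1-C\sqrt\varepsilon)n$. Its floor has loss at least $\frac12\|y\|^2-1/n$.

*Step 5: the valleys are spurious.* With probability $1-o(1)$, we have $\|x_i\|^2>d/2$ for all $i$ and $x_i\cdot x_l<d/2$ for all $i\ne l$. For $j\in A$, the neuron $(x_j\cdot x-d/2)_+$ is then active only on $x_j$. Fitting that label gives
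$$\inf\mathcal L_m\le\tfrac12\|y\|^2-\tfrac12\varepsilon^2<\tfrac12\|y\|^2-1/n.$$
The total failure probability is at most $C\sqrt\varepsilon$. Choose $\varepsilon$ so that $C\sqrt\varepsilon\le\varepsilon_0$. ∎

**Corollary 5.3 (Asymptotically exact threshold).** Let $m_{\rm crit}$ be the least integer such that no width $m\ge m_{\rm crit}$ has a spurious valley. If $B$ is fixed, $n/d\to\infty$ and $\log n=o(d)$, then $m_{\rm crit}/n\to1$ in probability.

*Proof.* Theorem 5.2 gives the lower bound. For $m\ge n$, every parameter has a nonincreasing path to a global minimizer [3], so $m_{\rm crit}\le n$. ∎

At widths $4\lceil n/d\rceil\le m\le(1-\varepsilon_0)n$ the global minimum is zero [2]. The same loss then has both an exact interpolant and a valley in which essentially nothing has been fitted.

## 6 Discussion and conclusions

### 6.1 Parameter count and confinement

Parameter counting credits each neuron with $d+1$ degrees of freedom. A neuron in a pocket has only one useful degree of freedom, its scale. Turning it toward the boundary of its cone makes its correlation with the labels negative. Shrinking it to zero loses a contribution at its anchor that no other confined neuron can supply. This is why the threshold counts neurons rather than parameters.

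### 6.2 Relation to earlier work

The closest result is [4], which reaches width $n-2d+2$ on designed data. Theorem 5.2 has the same leading constant for almost all draws from each noisy regression model (2.1), and [3] shows that this constant cannot be improved.

Bad local minima of ReLU networks were known for broad classes of data [13]. They need not be enclosed by a barrier, and at widths $m\ge n$ they cannot be. The teacher–student results of [14, 15] concern the population loss and give no threshold in terms of the sample size. The results of [5, 6, 7] describe most activation regions or a random initialization. They are compatible with our theorem, which concerns the whole landscape.

### 6.3 Limits and further questions

Our valleys are shallow and lie near the zero function. They trap continuous descent methods from an open set of initializations, but we do not show that a standard random initialization reaches them. The constant $C_*$ is very large and has not been optimized.

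The proof uses hidden biases, Gaussian inputs and Gaussian label noise. It does not cover bias-free networks, noiseless targets or binary labels. It also leaves the lower-order term in $m_{\rm crit}=(1-o(1))n$ undetermined.

### 6.4 Conclusion

On noisy data with Gaussian inputs and $d\ll n\le e^{o(d)}$, a one-hidden-layer ReLU network interpolates at width $O(n/d)$ but keeps spurious valleys until width $(1-o(1))n$. The worst-case requirement of one neuron per sample is therefore also the typical requirement.
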